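\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds for the Birkhoff-von Neumann Algorithm\\ in Non-Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani's algorithm decomposes a fractional perfect matching by repeatedly choosing a perfect matching and subtracting as much of it as possible. He asked whether his bound on the number of terms can be tightened. We give cubic graphs on $n$ vertices in which six terms suffice, yet the algorithm outputs more than $n/4$ terms \emph{however its matchings are chosen}. This is optimal within a factor of two, and six cannot be replaced by five.

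Under unfavorable choices, more goes wrong. On a 3-edge-colorable cubic graph, the uniform fractional matching can yield the maximum possible number of terms, together with an exponentially small coefficient. Finally, for each even $n$, we determine exactly the largest factor by which a run can multiply the denominator of its input. It is $2^{n/2}$ up to a polynomial factor; Vazirani's bound was $n^{n/2}$.
\end{abstract}

\section{Introduction}

The algorithm behind the Birkhoff-von Neumann (BvN) Theorem has a useful property. If the given fractional perfect matching of a bipartite graph has common denominator $r$, then so do all the coefficients found. Hence there are at most $r$ terms, regardless of the size of the graph and of the matchings picked along the way.

Vazirani \cite{Vaz} extended the algorithm to non-bipartite graphs. For an input with $n$ vertices and $m$ positive components, he proved that it outputs at most $m$ terms and that denominators grow by a factor of at most $n^{n/2}$. He left open whether the number of terms admits a better bound. His algorithm has considerable freedom in picking the next matching, and one may hope that using this freedom well recovers some of the bipartite behavior. We show that it does not. Let us call an execution of the algorithm a \emph{run}.

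Our main result concerns \emph{every} run. Put $1/3$ on each edge of the flower snark on $n$ vertices. This vector is the average of six perfect matchings. We prove that every run has at least $n/4+1$ terms, and that every coefficient after the first is $O(1/n)$ (Theorem \ref{thm.every}). The rule for picking matchings may be randomized, may inspect the entire input, and may take unlimited time. The result is sharp in two ways. No run on a connected non-bipartite cubic graph has more than $n/2+1$ terms. Moreover, a convex combination of at most \emph{five} perfect matchings, in any graph, has a run with at most 16 terms.

We next turn to the \emph{worst} run. Linear algebra improves Vazirani's bound to $m-n+1$ terms when the support is connected and non-bipartite. We show that this is attained by the vector with $1/3$ on each edge of a 3-edge-colorable cubic graph, for which three terms would do. The same run has a coefficient equal to $\frac13\cdot 2^{-(n-4)/6}$ (Theorem \ref{thm.cubic}). Thus exponential denominators arise from an input whose denominator is 3.

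Finally, we settle how far the factor $n^{n/2}$ can be lowered. Define
\begin{equation}\label{eq.f}
f(1)=1,\qquad f(a)=\max_{1\le b\le a/2}\ b\cdot f(b)\cdot f(a-b)\quad (a\ge2).
\end{equation}
Over all inputs on $n$ vertices and all runs, the largest growth is exactly $f(n/2-1)$ (Theorem \ref{thm.exact}). This is at most $2^{n/2-1}/(n-2)$, with equality when $n-2$ is a power of two. The maximum is attained even by the rule that always picks the matching with the largest coefficient.

Subtracting a vertex of a polytope to the maximum extent is the usual constructive proof of Carath\'eodory's theorem \cite{GLS}. Combinatorial algorithms for related problems were given by Padberg and Wolsey \cite{PW} for matchings, and by Barahona \cite{Bar} for $T$-joins. In the bipartite case, Dufoss\'e and U\c{c}ar \cite{DU} studied the largest-coefficient rule, and Kulkarni, Lee and Singh \cite{KLS} showed that greedy decompositions can be far from the sparsest. Closest to our main result, Dufoss\'e, Kaya, Panagiotas and U\c{c}ar \cite{DKPU} gave a doubly stochastic matrix for which no run is sparsest. However, no bipartite input with bounded denominator can force an unbounded number of terms.

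For non-bipartite graphs, the Petersen graph shows that denominators may have to double. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite{ACGT} exhibit a basic packing of perfect matchings in an 18-vertex cubic graph whose weights are thirds. We are not aware of earlier unbounded lower bounds for Vazirani's algorithm on inputs with a fixed denominator.

\section{Preliminaries}

\subsection{The Cone of Perfect Matchings}

Let $G=(V,E)$ have an even number $n$ of vertices. We identify a perfect matching with its incidence vector. Call $y\in\mathbb{R}^E$ \emph{regular} if $y(\delta(v))$ has the same value $\rho(y)$ at every vertex $v$; this value is the \emph{degree} of $y$. For regular $y$ and a set $S\subset V$ of odd cardinality, define
\[
c_S(y)=\frac{y(\delta(S))-\rho(y)}{2}=\frac{|S|-1}{2}\,\rho(y)-y(E[S]),
\]
where $E[S]$ is the set of edges inside $S$. Observe that $c_S(y)$ is an integer if $y$ is integral. A perfect matching $M$ crosses $\delta(S)$ exactly $2c_S(M)+1$ times. We say that $S$ is \emph{tight} for $y$ if $c_S(y)=0$.

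The linear functions $y\mapsto y_e$ and $y\mapsto c_S(y)$ will be called \emph{slacks}. By Edmonds' theorem \cite{Edm}, the cone $\K$ generated by the perfect matchings consists of the regular vectors on which all slacks are non-negative. A fractional perfect matching is a vector of degree 1 in $\K$. If its common denominator is $r$, we usually multiply it by $r$ and work with the resulting integral vector.

\subsection{Runs}

\begin{definition}
Let $y=\lambda_1M_1+\dots+\lambda_tM_t$, where the $M_i$ are perfect matchings and the $\lambda_i$ are positive. Let $y_i=\sum_{j>i}\lambda_jM_j$. This ordered decomposition is a \emph{run} on $y$ if, for each $i$, $\lambda_i$ is the largest $\lambda$ such that $y_{i-1}-\lambda M_i\in\K$. If $y$ is integral, the \emph{growth} of the run is the least positive integer $Q$ such that all $Q\lambda_i$ are integers.
\end{definition}

Each phase of the algorithm of \cite{Vaz} subtracts the largest feasible multiple of a perfect matching, so its non-zero terms form a run. The matching may be any one in the current support that minimizes the total number of crossings of a laminar family of tight odd cuts. In a run, $M_i$ lies in the support of $y_{i-1}$ and crosses each tight odd cut once, so it is such a minimizer. Therefore the runs are precisely the possible outputs of the algorithm.

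A \emph{witness} for $M_i$ is a slack that is positive on $M_i$ and zero on every later $M_j$.

\begin{lemma}\label{lem.witness}
An ordered decomposition with positive coefficients is a run if and only if each of its matchings has a witness.
\end{lemma}

\begin{proof}
Clearly $y_i\in\K$. No further multiple of $M_i$ can be subtracted from $y_i$ if and only if some slack is positive on $M_i$ and zero on $y_i$. A slack is zero on $y_i$ if and only if it is zero on every later $M_j$.
\end{proof}

\begin{lemma}\label{lem.dim}
The matchings of a run are linearly independent. If the support has $m$ edges and $b$ bipartite components, a run has at most $m-n+1+b$ terms.
\end{lemma}

\begin{proof}
Evaluating the witnesses on the matchings gives a triangular matrix with non-zero diagonal. The vertex-edge incidence matrix of the support has rank $n-b$, so the regular vectors on the support form a space of dimension $m-n+1+b$.
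\end{proof}

\section{High Level Idea of the Constructions}

A phase that ends by exhausting an edge creates no new denominator. A phase that ends by making an odd set $S$ tight has coefficient
\begin{equation}\label{eq.step}
\lambda=\frac{c_S(y)}{c_S(M)} .
\end{equation}
Such a phase is costly in two ways. It divides by $c_S(M)$. Also, every later matching can use only one edge of $\delta(S)$, so each edge remaining in this cut needs a term of its own.

For example, put weight 1 on each edge of the pentagonal prism, and let $M$ be the five edges joining its two 5-cycles. Then $\lambda=1/2$, and five more terms are needed. Of course, the prism is 3-edge-colorable and $M$ was simply a poor choice. In Section \ref{sec.every}, \emph{every} choice is poor, and the cut has linear size. In Section \ref{sec.cubic}, we chain together many 5-edge cuts so that each division by 2 is applied to the result of the previous one. In Section \ref{sec.exact}, we show that a large divisor in (\ref{eq.step}) splits the graph into two large parts. This is the source of the recurrence (\ref{eq.f}).

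\section{A Lower Bound for Every Run}\label{sec.every}

Let $k\ge5$ be odd. The flower snark $J_k$ has vertices $o_i$ and $v_{i,a}$, for $1\le i\le k$ and $a\in\mathbb{Z}_3$. Its $i$-th \emph{claw} consists of $o_i$, the three vertices $v_{i,a}$, and the edges $o_iv_{i,a}$. The remaining edges are
\[
e_{i,a}=v_{i,a}v_{i+1,a}\quad(1\le i<k),\qquad e_{k,a}=v_{k,a}v_{1,-a}.
\]
This is a cubic graph on $n=4k$ vertices. Isaacs \cite{Isa} proved that it is not 3-edge-colorable. The next fact is also known \cite{HNWZZ}; we include a proof.

\begin{lemma}\label{lem.six}
$J_k$ has six perfect matchings that together cover each edge exactly twice.
\end{lemma}

\begin{proof}
Consider a word $a_0a_1\dots a_k$ over $\mathbb{Z}_3$ in which consecutive letters differ and $a_k=-a_0$. The edges $e_{i,a_i}$, $1\le i\le k$, cover exactly $v_{i,a_{i-1}}$ and $v_{i,a_i}$ in the $i$-th claw. Matching each $o_i$ to its third neighbor gives a perfect matching. Now take the words
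\[ 0120,\quad 0210,\quad 1012,\quad 1202,\quad 2021,\quad 2101, \]
and lengthen each by appending $(k-3)/2$ copies of its last two letters. In every position, each letter occurs in exactly two words. So each $e_{i,a}$ is covered twice, and therefore each $o_iv_{i,a}$ is covered $6-2-2=2$ times.
\end{proof}

\begin{lemma}\label{lem.cut}
For each perfect matching $M$ of $J_k$, there is an odd set $S$ with $\delta(S)\subseteq M$. Every such set has $|\delta(S)|\ge k$.
\end{lemma}

\begin{proof}
The complement of $M$ is a 2-factor. It has an odd cycle, since $J_k$ is not 3-edge-colorable. The vertex set of this cycle proves the first claim.

Deleting any one claw leaves a bipartite graph: go around the remaining claws in order, give their $v$-vertices alternating colors, and give each $o_i$ the color opposite to its neighbors. Hence every odd cycle of $J_k$ meets every claw.

Now let $S$ be odd with $\delta(S)\subseteq M$. Both $S$ and $V-S$ are unions of cycles of the 2-factor, and both have odd cardinality. So each contains an odd cycle, and therefore meets every claw. Since claws are connected, each of the $k$ claws has an edge in $\delta(S)$.
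\end{proof}

\begin{lemma}\label{lem.first}
Let $M$ be a perfect matching of $J_k$. Let $S$ be an odd set with $\delta(S)\subseteq M$ for which $|\delta(S)|=2h+1$ is smallest. The largest $\lambda$ with $\one-\lambda M\in\K$ is $1-1/h$. For this $\lambda$, the set $S$ is tight and each edge of $\delta(S)$ has weight $1/h$.
\end{lemma}

\begin{proof}
Non-negativity requires $\lambda\le1$, and the degree of $\one-\lambda M$ is $3-\lambda$. Let $T$ be an odd set. The 2-factor has an even number of edges in $\delta(T)$, and $M$ has at least one. If the 2-factor has at least two, the weight of $\delta(T)$ is at least $2+(1-\lambda)$, so $T$ is not violated. Otherwise $\delta(T)\subseteq M$. Writing $|\delta(T)|=2h'+1$, the constraint is $(2h'+1)(1-\lambda)\ge3-\lambda$, i.e., $\lambda\le1-1/h'$. The strongest of these constraints is the one for $S$.
\end{proof}

\begin{lemma}\label{lem.five}
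In any graph, a convex combination of at most five perfect matchings has a run with at most 16 terms.
\end{lemma}

\begin{proof}
Let $y=\sum_{i=1}^j\lambda_iM_i$, with $j\le5$ and all $\lambda_i>0$. Suppose some vertex has at least three edges in the support. Then one of these edges lies in exactly one matching $M_i$. It is a witness, so we output $\lambda_iM_i$ and repeat with $j-1$ matchings.

Otherwise the support consists of isolated edges and even cycles. On each cycle, one alternating half belongs to $M_1$. Its edges have weight $\sum_{i\in A}\lambda_i$ for some proper subset $A\subset\{1,\dots,j\}$ containing 1. There are at most $2^{j-1}-1$ such weights. On every cycle, use this half until it is exhausted, and then switch to the other half. Each phase exhausts an edge, and there are at most $2^{j-1}$ phases. The total is at most $(5-j)+2^{j-1}\le16$.
\end{proof}

\begin{theorem}\label{thm.every}
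Let $k\ge5$ be odd, let $n=4k$, and let $x$ have $1/3$ on each edge of $J_k$. Then $x$ is the average of six perfect matchings. However, in every run on $x$:
\begin{enumerate}
\item The number of terms is at least $n/4+1$ and at most $n/2+1$.
\item The first coefficient is less than $1/3$ and has denominator at least $(n-4)/8$.
\item Every other coefficient is at most $8/(3(n-4))$.
\end{enumerate}
Six is the smallest constant number of matchings for which the shortest run can have unbounded length.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{lem.six} and the last follows from Lemma \ref{lem.five}. Let $M$ be the first matching of a run, and take $S$ and $h$ from Lemma \ref{lem.first}. By Lemma \ref{lem.cut}, $h\ge(k-1)/2=(n-4)/8$. The first coefficient is $(h-1)/(3h)$, whose denominator in lowest terms is a multiple of $h$.

After this phase, $S$ is tight and its $2h+1\ge k$ cut edges have weight $1/(3h)$ each. Every later matching contains exactly one of these edges. So there are at least $k$ later terms, each with coefficient at most $1/(3h)$. The upper bound on the number of terms is Lemma \ref{lem.dim} with $m=3n/2$.
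\end{proof}

\begin{remark}
The lower bounds use only that the \emph{first} coefficient is maximal. They hold even if the remainder is then decomposed optimally, by any method. Stopping early does not help either: more than $(n-4)/16$ terms are needed just for the coefficients to add up to $1/2$.
\end{remark}

Any decomposition has at least $2m/n$ terms, since it must cover the support. By Lemma \ref{lem.dim}, a run has at most $m$ terms. Hence we get:

\begin{corollary}
Every run has at most $n/2$ times as many terms as the sparsest decomposition. For the inputs of Theorem \ref{thm.every}, every run has more than $n/24$ times as many.
\end{corollary}

\section{A Longest Run on a 3-Edge-Colorable Cubic Graph}\label{sec.cubic}

We build a graph $H_k$, for $k\ge1$, from five \emph{wires} numbered $1,\dots,5$ that go from left to right. The wires start at the vertices of one 5-cycle and end at the vertices of another. On both cycles they are attached in the cyclic order $1,3,2,4,5$.

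A \emph{crossing} of wires $i$ and $j$ consists of two new adjacent vertices $p$ and $q$. Wire $i$ arrives at $p$ and continues from $q$, while wire $j$ arrives at $q$ and continues from $p$. Between the two 5-cycles we place \emph{blocks} numbered $2,\dots,k$. Each block consists of the crossings $(4,5)$, $(1,4)$ and $(2,5)$, in this order. The edges belonging to wires will be called \emph{segments}; wire 3 has just one.

The graph $H_k$ is simple, connected, non-bipartite and cubic, and it has $n=6k+4$ vertices. For $1\le j\le k$, let $S_j$ consist of the left 5-cycle and blocks $2,\dots,j$. This set is odd, and $\delta(S_j)$ contains one segment of each wire.

We specify a perfect matching by saying which segments are \emph{on}. At a crossing, the following are allowed: both wires stay off, in which case $pq$ is used; exactly one wire is on and stays on; or the two wires switch on together, or off together. At either 5-cycle, we may have one wire on, or wires $1,2,3$, or all five; in each case the uncovered vertices can be matched along the cycle. The following are therefore perfect matchings.
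\begin{itemize}
\item $W_i$, for $1\le i\le5$: only wire $i$ is on, throughout.
\item $A$: wires $1,2,3$ are on throughout.
\item $M_j$, for $1\le j\le k$: start with wire 3, and switch on at the crossings $(1,4)$ and $(2,5)$ of block $j$. If $j=1$, start with all five wires instead. If $j<k$, switch off at the crossing $(4,5)$ of block $j+1$.
\item $X_j$, for $2\le j\le k$: start with wire 1. In block $j$, switch on at $(4,5)$ and off at $(1,4)$, leaving wire 5.
\item $Y_j$, for $2\le j\le k$: start with wire 2. In block $j$, switch on at $(4,5)$ and off at $(2,5)$, leaving wire 4.
\end{itemize}

\begin{lemma}\label{lem.identity}
In $H_k$ we have $\one=A+W_4+W_5$, and also
\begin{equation}\label{eq.identity}
\one=\sum_{j=1}^k2^{-j}M_j+2^{-k}(W_1+W_2+W_3)+\sum_{j=2}^k2^{-j}(X_j+Y_j)+\tfrac12(W_4+W_5).
\end{equation}
\end{lemma}

\begin{proof}
In both identities the coefficients add up to 3, so the difference of the two sides is regular of degree 0. Deleting the segments leaves isolated edges and two odd cycles, on which the only vector of degree 0 is zero. Hence it suffices to check the segments. This is immediate for the first identity. For the second we have:
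\begin{center}
\begin{tabular}{lll}
segment & matchings containing it & total coefficient\\ \hline
wire 3 & all $M_i$; \ $W_3$ & $(1-2^{-k})+2^{-k}$\\
wire 1, in $\delta(S_j)$ & $M_i$, $i\le j$; \ $X_i$, $i>j$; \ $W_1$ & $(1-2^{-j})+(2^{-j}-2^{-k})+2^{-k}$\\
wire 4, in $\delta(S_j)$ & $M_j$; \ $Y_i$, $i\le j$; \ $W_4$ & $2^{-j}+(\frac12-2^{-j})+\frac12$\\
wire 4, inside block $j$ & $X_j$; \ $Y_i$, $i\le j$; \ $W_4$ & $2^{-j}+(\frac12-2^{-j})+\frac12$
\end{tabular}
\end{center}
Each total is 1. Wires 2 and 5 are handled like wires 1 and 4, with $X$ and $Y$ exchanged.
\end{proof}

\begin{lemma}\label{lem.order}
The decomposition (\ref{eq.identity}) is a run when its terms are taken in the order
\[ M_1,\dots,M_k,\quad W_3,\quad W_1,X_k,\dots,X_2,\quad W_2,Y_k,\dots,Y_2,\quad W_4,\quad W_5. \]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem.witness}. The matching $M_j$ crosses $\delta(S_j)$ five times and every later matching crosses it once, so $c_{S_j}$ is a witness for $M_j$. The remaining witnesses are edges. For $W_1$ take the segment of wire 1 in $\delta(S_k)$, and for $X_j$ the one in $\delta(S_{j-1})$. For $W_2$ and $Y_j$ do the same with wire 2. For $W_3$, $W_4$ and $W_5$ take any segment of the respective wire.
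\end{proof}

The run has $3k+3=n/2+1$ terms. Dividing by 3, we obtain:

\begin{theorem}\label{thm.cubic}
For every $k\ge1$, the graph $H_k$ is a 3-edge-colorable cubic graph on $n=6k+4$ vertices. The vector with $1/3$ on each edge has a run with exactly $m-n+1$ terms, the maximum allowed by Lemma \ref{lem.dim}. One coefficient of this run is $\frac13\cdot2^{-(n-4)/6}$.
\end{theorem}

\section{The Exact Growth of Denominators}\label{sec.exact}

Throughout this section, $n=2a+2$ with $a\ge1$. We may take $G=K_n$, since missing edges can be given weight zero.

\begin{lemma}\label{lem.f}
We have $2^{a-1}/a^2\le f(a)\le2^{a-1}/a$. The upper bound is an equality when $a$ is a power of two.
\end{lemma}

\begin{proof}
Let $a=b+c$ with $b\le c$. By induction, $b\,f(b)f(c)\le2^{a-2}/c\le2^{a-1}/a$. If $a$ is a power of two, then $b=c$ gives equality.

Let $s$ be the number of ones in the binary expansion of $a$. We claim that $f(a)\ge2^{a-s-\lfloor\log_2a\rfloor}$. This was just shown for $s=1$. Otherwise let $b$ be the smallest power of two in the expansion. Then $b\,f(b)=2^{b-1}$, and the claim follows by induction from the claim for $a-b$. Finally, $2^s\le2a$.
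\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem.upper}
Every run on an integral vector has growth at most $f(a)$.
\end{lemma}

\begin{proof}
Fix a vertex $u$ and represent each odd cut by its side that avoids $u$. We maintain a laminar family $\Lc$ of odd sets that are tight for the current vector $y$. Initially it consists of $V-u$ and its singletons. The \emph{children} of a non-singleton member $R$ are the maximal members properly contained in $R$. They partition $R$, and their number is odd, say $2s(R)+1$.

We also maintain an integer $Q$, initially 1, such that $Qy$ is integral and $Q\lambda$ is an integer for each coefficient $\lambda$ output so far. We show that
\[ \Phi=Q\cdot\prod_{R\in\Lc,\ |R|>1}f(s(R)) \]
never increases. Since $\Phi$ starts at $f(a)$ and $Q\le\Phi$, the lemma will follow.

Consider a phase that takes $y$ to $y'=y-\lambda M$. As $\lambda>0$, each $S\in\Lc$ has $c_S(M)=c_S(y')=0$. If an edge $e\in M$ is exhausted, then $\lambda=y_e$ and we leave $Q$ and $\Lc$ unchanged. Otherwise there is an odd set $T$ with $c_T(M)>0$ and $c_T(y')=0$. Say that two sets \emph{overlap} if they are neither nested nor disjoint, and choose $T$ to overlap as few members of $\Lc$ as possible.

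The standard uncrossing argument shows that $T$ overlaps none. Suppose it overlaps $S\in\Lc$. If $|S\cap T|$ is odd, let $X=S\cap T$ and $Y=S\cup T$, and let $F$ be the edges between $S-T$ and $T-S$. Otherwise let $X=S-T$ and $Y=T-S$, and let $F$ be the edges between $S\cap T$ and $V-(S\cup T)$. In both cases $X$ and $Y$ are odd, and every regular $w$ satisfies
\[ c_S(w)+c_T(w)=c_X(w)+c_Y(w)+w(F). \]
Taking $w=y'$, all three terms on the right vanish. Since $y'$ is positive on $M$, we get $M\cap F=\emptyset$. Taking $w=M$ then shows that $c_X(M)>0$ or $c_Y(M)>0$. Now, a member of $\Lc$ that does not overlap $T$ either contains $S\cup T$ or lies within one of the four regions formed by $S$ and $T$. So it overlaps neither $X$ nor $Y$. Nor does $S$ overlap them. This contradicts the choice of $T$.

Let $R$ be the smallest member of $\Lc$ containing $T$. Since $T\notin\Lc$, it is the union of $2b+1$ children of $R$, where $s(R)=b+c$ and $b,c\ge1$. The matching $M$ has exactly one edge leaving each child of $R$, and one leaving $V-R$. Counting from the two sides of $\delta(T)$ gives $c_T(M)\le\min\{b,c\}$.

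By (\ref{eq.step}), and since $Q\,c_T(y)$ is an integer, we may replace $Q$ by $Q\cdot c_T(M)$. We add $T$ to $\Lc$, which replaces the factor $f(b+c)$ by $f(b)f(c)$. By (\ref{eq.f}), $\Phi$ does not increase.
\end{proof}

\subsection{A Basis of Perfect Matchings}

Name the vertices $u$, $v$ and $p_i,q_i$ for $1\le i\le a$. We call $\{p_i,q_i\}$ the $i$-th \emph{pair}, and write $\bar w$ for the other vertex in the pair of $w$. An edge of the form $p_ip_{i'}$ is a \emph{$p$-edge}. For $1\le s\le a-1$, let $c_s$ be the slack of the odd set consisting of $u$ and the first $s$ pairs.

When we list the edges of a perfect matching, each pair that is not mentioned is understood to be matched within itself. Define:
\begin{itemize}
\item $P_s=\{uv,\ p_sq_{s+1},\ q_sp_{s+1}\}$, for $1\le s\le a-1$.
\item $T_e=\{u\bar w,\ ww',\ \bar w'v\}$, for each edge $e=ww'$ with $w$ in an earlier pair than $w'$.
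\item $T_w=\{uw,\ \bar wv\}$, for each vertex $w$ in a pair.
\item $B=\{uv\}$.
\end{itemize}

\begin{lemma}\label{lem.basis}
In the order listed, each of these matchings has a witness, and they form a basis of the space of regular vectors. In the expansion of $y$ in this basis, the coefficient of $P_s$ is $c_s(y)$, and for a $p$-edge $e$ the coefficient of $T_e$ is $y_e$.
\end{lemma}

\begin{proof}
The slack $c_s$ is 1 on $P_s$ and 0 on all the other matchings. The edges $e$, $uw$ and $uv$ are witnesses for $T_e$, $T_w$ and $B$. So the matchings are independent. Their number is $(a-1)+4\binom a2+2a+1=a(2a+1)$, which is the dimension $\binom n2-n+1$. Finally, a $p$-edge $e$ lies only in $T_e$.
\end{proof}

\subsection{Attaining the Upper Bound}

\begin{lemma}\label{lem.lower}
There is an integral vector of degree less than $n^2/2$ that has a run with a coefficient equal to $1/f(a)$.
\end{lemma}

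\begin{proof}
If $f(a)=1$, take a single perfect matching. Otherwise, split the interval $[0,a]$ recursively into unit intervals, always using an optimal $b$ in (\ref{eq.f}). Each splitting point has a \emph{height}, namely the length of the shorter of the two parts it creates. The product of the heights is $f(a)$. Discard the points of height 1. Let the others be $j_1,\dots,j_\ell$, in order of creation, with heights $h_1,\dots,h_\ell$. Then
\begin{equation}\label{eq.far}
j_i \text{ is at distance at least } h_i\ge2 \text{ from each of } 0,\ a,\ j_1,\dots,j_{i-1}.
\end{equation}

Fix $i$, and write $j=j_i$, $h=h_i$ and $j'=j_{i+1}$. For $1\le t\le h$, let $e_{i,t}=p_{j+1-t}\,p_{j+t}$. The two subscripts add up to $2j_i+1$, so all these $p$-edges are distinct, even for different $i$. Define
\begin{align*}
M_i&=\{uv\}\cup\{e_{i,t},\ q_{j+1-t}\,q_{j+t}\ :\ 1\le t\le h\},\\
N_{i,1}&=\{uq_j,\ e_{i,1},\ q_{j+1}v,\ p_{j'}q_{j'+1},\ q_{j'}p_{j'+1}\},\\
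N_{i,t}&=\{up_j,\ q_{j+1-t}\,q_j,\ e_{i,t},\ q_{j+1}\,q_{j+t},\ p_{j+1}v\}\qquad(2\le t\le h).
\end{align*}
For $i=\ell$, omit everything involving $j'$, here and below. By (\ref{eq.far}), these are perfect matchings. Writing $[\,\cdot\,]$ for the indicator of a condition, a count of crossing edges gives
\begin{gather*}
c_s(M_i)=\max\{0,\ h-|s-j|\},\qquad c_s(N_{i,1})=[s=j'],\\
c_s(N_{i,t})=[\,0<|s-j|<t\,]\qquad(t\ge2).
\end{gather*}
Therefore $D_i=M_i-\sum_tN_{i,t}$ vanishes on all $p$-edges and satisfies
\begin{equation}\label{eq.D}
c_s(D_i)=h_i\,[s=j_i]-[s=j_{i+1}].
\end{equation}

Let $\lambda_i=1/(h_1\cdots h_i)$, so that $\lambda_\ell=1/f(a)$. Put
\[ y=\sum_{i=1}^\ell\Big(\lambda_iM_i+(1-\lambda_i)\sum_{t=1}^{h_i}N_{i,t}\Big)=\sum_i\lambda_iD_i+\sum_{i,t}N_{i,t}. \]
Since $h_i\lambda_i=\lambda_{i-1}$, equation (\ref{eq.D}) telescopes to $c_s(\sum_i\lambda_iD_i)=[s=j_1]$. Hence all $c_s(y)$ are integers, and $y$ is integral on the $p$-edges.

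Expand $y=\sum_R\alpha_RR$ in the basis of Lemma \ref{lem.basis}, and let $z=\sum_R\lceil\alpha_R\rceil R$. Then $z$ is integral and
\[ z=y+\sum_R(\lceil\alpha_R\rceil-\alpha_R)\,R . \]
By Lemma \ref{lem.basis}, the matchings with a positive coefficient in the last sum contain no $p$-edge, and every $c_s$ vanishes on them.

Order the terms of $z$ as $M_1,N_{1,1},\dots,N_{1,h_1},M_2,N_{2,1},\dots,N_{\ell,h_\ell}$, followed by these basis matchings in their listed order. By (\ref{eq.far}) and the crossing counts, $c_{j_i}$ is a witness for $M_i$. The edge $e_{i,t}$ is a witness for $N_{i,t}$. The basis matchings keep their witnesses. So this is a run. It has at most $a(2a+1)<n^2/2$ terms, each with coefficient less than 1, which bounds the degree of $z$.
\end{proof}

\begin{theorem}\label{thm.exact}
Let $n\ge4$ be even. The maximum growth, over all integral inputs on $n$ vertices and all runs, is exactly $f(n/2-1)$. It satisfies
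\[ \frac{2^{n/2}}{(n-2)^2}\ \le\ f(n/2-1)\ \le\ \frac{2^{n/2-1}}{n-2}, \]
with equality on the right when $n-2$ is a power of two. The maximum is attained on an input of degree less than $n^2/2$. On another input, of possibly exponential degree, it is attained by the rule that always picks the matching with the largest coefficient, and that rule meets no ties.
\end{theorem}

\begin{proof}
All but the last claim follow from Lemmas \ref{lem.f}, \ref{lem.upper} and \ref{lem.lower}. For the last, take the run of Lemma \ref{lem.lower}. Working backwards, add a non-negative integer to each coefficient so that it exceeds the sum of all later ones. The input stays integral, and the witnesses and the growth are unchanged. In each phase, any perfect matching other than the intended one has an edge outside it. The weight of this edge is at most the sum of the later coefficients. Hence the intended matching is the unique one with the largest coefficient.
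\end{proof}

Thus, if the input has common denominator $r$, the coefficients have a common denominator of at most $r\cdot f(n/2-1)$, and the factor $f(n/2-1)$ cannot be lowered for any even $n\ge4$.

\section{Discussion}

Our lower bounds are about subtracting matchings maximally; the inputs of Theorems \ref{thm.every} and \ref{thm.cubic} have very short decompositions of other kinds. The Berge-Fulkerson conjecture \cite{Ful} asserts that the vector with $1/3$ on each edge of a bridgeless cubic graph is always the average of six perfect matchings. By Theorem \ref{thm.every}, no choice of matchings in Vazirani's algorithm can establish this. On $J_k$ with $k\ge7$, an algorithm that finds such a cover must give \emph{every} matching less than the largest coefficient it could have had in $x$.

We leave two problems open. For connected non-bipartite cubic graphs, the worst-case length of the shortest run is between $n/4+1$ (for infinitely many $n$) and $n/2+1$; what is the right constant? The gap for denominators is much wider. Our exponential lower bounds hold for particular runs, whereas for the best run we have proved only a linear lower bound. Does every integral input have a run whose growth is polynomial in $n$?

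\begin{thebibliography}{HNWZZ09}

\bibitem[ACGT21]{ACGT}
A.~Abdi, G.~Cornu\'ejols, B.~Guenin and L.~Tun\c{c}el.
Total dual dyadicness and dyadic generating sets. arXiv:2111.05749, 2021.

\bibitem[Bar04]{Bar}
F.~Barahona. Fractional packing of $T$-joins.
\emph{SIAM Journal on Discrete Mathematics} 17, 2004.

\bibitem[DKPU18]{DKPU}
F.~Dufoss\'e, K.~Kaya, I.~Panagiotas and B.~U\c{c}ar.
Further notes on Birkhoff-von Neumann decomposition of doubly stochastic matrices.
\emph{Linear Algebra and its Applications} 554, 2018.

\bibitem[DU16]{DU}
F.~Dufoss\'e and B.~U\c{c}ar.
Notes on Birkhoff-von Neumann decomposition of doubly stochastic matrices.
\emph{Linear Algebra and its Applications} 497, 2016.

\bibitem[Edm65]{Edm}
J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices.
\emph{Journal of Research of the National Bureau of Standards} 69B, 1965.

\bibitem[Ful71]{Ful}
D.~R. Fulkerson. Blocking and anti-blocking pairs of polyhedra.
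\emph{Mathematical Programming} 1, 1971.

\bibitem[GLS88]{GLS}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HNWZZ09]{HNWZZ}
R.~Hao, J.~Niu, X.~Wang, C.-Q. Zhang and T.~Zhang.
A note on Berge-Fulkerson coloring. \emph{Discrete Mathematics} 309, 2009.

\bibitem[Isa75]{Isa}
R.~Isaacs. Infinite families of nontrivial trivalent graphs which are not Tait colorable.
\emph{American Mathematical Monthly} 82, 1975.

\bibitem[KLS17]{KLS}
J.~Kulkarni, E.~Lee and M.~Singh.
Minimum Birkhoff-von Neumann decomposition. In \emph{IPCO}, 2017.

\bibitem[PW84]{PW}
M.~W. Padberg and L.~A. Wolsey. Fractional covers for forests and matchings.
\emph{Mathematical Programming} 29, 1984.

\bibitem[Vaz20]{Vaz}
V.~V. Vazirani. An extension of the Birkhoff-von Neumann theorem to non-bipartite graphs.
arXiv:2010.05984, 2020.

\end{thebibliography}
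\end{document}
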